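\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,graphicx,geometry}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sgn}{\mathrm{sgn}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Extrapolated Clipping for Stochastic First-Order Methods:\\ Nearly Light-Tailed Complexity under Skewed Noise with Infinite Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic first-order methods (SFOMs) are known to tolerate gradient noise with an infinite mean when the two tails of the noise nearly cancel. For skewed noise with tail index $\alpha$, the known complexity bounds blow up as $\alpha$ decreases to $1$, and for $\alpha<1$ the bias of clipping grows with the threshold. We show that symmetry is not needed. We assume instead that \emph{some} signed combination of clipping operators at scale $\tau$ has bias $\cO(\tau^{-\beta})$. This combination is unknown and may change with the query point. We construct one gradient estimator that competes with all such combinations at all scales. For every $\alpha\in(0,2]$, it yields oracle complexities $\tO(\epsilon^{-\kappa/2})$, $\tO(\epsilon^{-\kappa})$ and $\tO(\epsilon^{-\kappa-2})$ for strongly convex, convex and nonconvex composite problems, where $\kappa=2+(2-\alpha)/\beta$. No parameter of the noise is used, and the first two bounds are optimal up to logarithms. For noise with power-law tail expansions, including centered Pareto, L\'evy and skewed stable noise of index other than $1$, $\kappa$ is arbitrarily close to its light-tailed value $2$. For convergent expansions the remaining overhead is polylogarithmic, and we prove that such an overhead is necessary. Finally, we verify our assumption for regression with singular losses. There our methods converge even on a problem in which no stochastic gradient has the sign of the true gradient.
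\end{abstract}

\section{Introduction}

Stochastic first-order methods (SFOMs) minimize a function from noisy evaluations of its gradient, and their cost depends on the tails of the noise. We study this dependence for the composite problem
\begin{equation}\label{pb}
\min_{x\in\R^n}\{F(x):=f(x)+h(x)\},
\end{equation}
in which $f$ is smooth and $h$ is proper, closed and convex. An oracle returns estimates $G(x;\xi)$ of $\nabla f(x)$. If they are unbiased with bounded variance, then $\cO(\epsilon^{-1})$, $\cO(\epsilon^{-2})$ and $\cO(\epsilon^{-4})$ oracle calls suffice for strongly convex, convex and nonconvex $f$, respectively \cite{glz,lan}.

The usual model of heavy-tailed noise asks that, for some $\alpha\in(1,2]$,
\begin{equation}\label{moment}
\E[G(x;\xi)]=\nabla f(x),\qquad \E[\|G(x;\xi)-\nabla f(x)\|^\alpha]\le\sigma^\alpha .
\end{equation}
The optimal complexity for convex problems is then of order $\epsilon^{-\alpha/(\alpha-1)}$. See \cite{fhl,ny,sadiev,zhang} for this and the other two cases, and \cite{weak} for weak moments. These bounds give nothing for $\alpha\le1$. Motivated by the Cauchy and L\'evy distributions, He \cite{he} analyzed the bias and variance of clipping for all $\alpha\in(0,2]$. When the tails are nearly symmetric, that analysis gives a complexity of $\cO(\epsilon^{-(\alpha+2)/\alpha})$ for convex problems.

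Symmetry is essential in that analysis. For one-sided noise such as Pareto or L\'evy noise, clipping at level $\tau$ has bias of exact order $\tau^{1-\alpha}$. This decays slowly when $\alpha$ is slightly above $1$, and it diverges when $\alpha<1$. Such noise arises from differentiating a loss with a power singularity (Section~\ref{sec:app}). Power-law tails caused by singularities also occur in variational Monte Carlo \cite{grohs,lopez}. We are led to ask:
\begin{center}
\textit{Can problem \eqref{pb} be solved when the noise has neither a mean nor symmetric tails,\\ and must the exponent of the complexity depend on the tail index?}
\end{center}

We show that it can be solved, and that for power-law noise the tail index disappears from the exponent. The starting point is that a diverging bias can be cancelled by combining several clipping levels with weights of both signs. The right weights depend on the tail exponents, which are unknown and may vary with $x$. However, they need not be identified. Any two such combinations commute, and this forces \emph{every} combination that fits the data to produce nearly the right gradient. It therefore suffices to assume that good weights exist. Table~\ref{tab} lists the resulting bounds. For example, under centered Pareto noise with $\alpha=1.1$, the exponent for convex problems drops from $11$ to $2$. The exponent $2$ also holds under centered L\'evy noise, which neither \eqref{moment} nor \cite{he} covers.

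\begin{table}[h]
\centering
\caption{Oracle Complexity under Different Noise Conditions, with $\kappa=2+(2-\alpha)/\beta$}\label{tab}
\smallskip
\resizebox{\textwidth}{!}{
\begin{tabular}{c|c|c||c|c|c}
\hline
& \multicolumn{2}{c||}{previous work} & \multicolumn{3}{c}{this paper (no mean and no symmetry required)}\\
& condition \eqref{moment} & nearly symmetric \cite{he} & Assumption \ref{a1} & power-law tails & Assumption \ref{a2}\\
& ($\beta=\alpha-1$) & ($\beta=\alpha$) & & (Definition \ref{def:pl}) & \\
\hline
&&&&&\\[-9pt]
strongly convex & $\tO(\epsilon^{-\alpha/(2\alpha-2)})$ & $\tO(\epsilon^{-(\alpha+2)/(2\alpha)})$ & $\tO(\epsilon^{-\kappa/2})$ & $\epsilon^{-1-o(1)}$ & $\tO(\epsilon^{-1})$\\[2pt]
convex & $\cO(\epsilon^{-\alpha/(\alpha-1)})$ & $\cO(\epsilon^{-(\alpha+2)/\alpha})$ & $\tO(\epsilon^{-\kappa})$ & $\epsilon^{-2-o(1)}$ & $\tO(\epsilon^{-2})$\\[2pt]
nonconvex & $\cO(\epsilon^{-(3\alpha-2)/(\alpha-1)})$ & $\cO(\epsilon^{-(3\alpha+2)/\alpha})$ & $\tO(\epsilon^{-\kappa-2})$ & $\epsilon^{-4-o(1)}$ & $\tO(\epsilon^{-4})$\\[2pt]
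\hline
\end{tabular}}
\end{table}

The paper makes three contributions.
\begin{itemize}
\item We construct an estimator that adapts to the best threshold and the best shape of the clipping function (Theorem~\ref{t1}). Its guarantee holds for every noise distribution.
\item We derive the last three columns of Table~\ref{tab} (Corollary~\ref{cor}). To our knowledge, these are the first guarantees for state-dependent noise with one-sided tails of index $\alpha<1$. They also appear to be the first light-tailed exponents for skewed power-law noise of unknown law that use stochastic gradients only.
\item For convex and strongly convex problems, we prove that $\kappa$ is optimal and that the logarithms in the last column cannot be removed (Theorem~\ref{t6}).
\end{itemize}

Light-tailed rates are already known for symmetric noise \cite{armacki,puchkin}, and \cite{puchkin} also allows an asymmetric component controlled through convolution powers. For general asymmetric noise, \cite{armacki} obtains the light-tailed nonconvex rate, but needs one exact gradient and a noise law that does not depend on $x$. In statistics, a fitted power tail is used to correct a trimmed mean in \cite{hill,peng}, and a tail expansion with known exponents is fitted in \cite{lopez}. Generalized means are discussed in \cite{gray}.

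Several of our tools are borrowed. Cancelling powers by signed weights is Richardson extrapolation, and the consistency of commuting summation methods is classical \cite{hardy}. Fitting an unknown filter by convex programming, and comparing it with an ideal filter that commutes with it, comes from adaptive denoising \cite{jn}; see also \cite{gl,scieur}. We select the scale by Lepski's principle \cite{lepski} and the center as in Huber's estimator \cite{huber}. Our convex method uses multilevel randomization \cite{bg,hch} with adaptive steps, as in \cite{dl}. Our nonconvex method is a two-phase minibatch scheme in the manner of \cite{glz}.

Section~\ref{sec:not} describes the noise model, and Section~\ref{sec:bv} the estimator. Section~\ref{sec:cx} contains the upper and lower complexity bounds. Section~\ref{sec:app} treats singular losses. All proofs are collected in Section~\ref{sec:pf}.

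\section{Notation and Assumptions}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_\tau$ for the projection of $\R$ onto $[-\tau,\tau]$, and $\delta_s$ for the unit mass at $s$. The minimizer of $h+(2\eta)^{-1}\|\cdot-x\|^2$ is $\mathrm{prox}_{\eta h}(x)$. The optimal value of \eqref{pb} is $F^*$, and $\partial F=\nabla f+\partial h$. The noise in coordinate $i$ is $N_i(x;\xi)=G_i(x;\xi)-\nabla_if(x)$. Each oracle call uses an independent $\xi$. The symbol $\tO$ hides polylogarithmic factors, and $C$ denotes constants that may change from line to line.

For $R\ge2$, let $\cW_R$ be the set of signed Borel measures $w$ on $[1,R]$ with total mass $1$ and total variation at most $R$. We call such measures \emph{profiles}. For a real random variable $\zeta$, put
\[
B_\zeta(\tau)=\E[\Pi_\tau(\zeta)],\qquad B^w_\zeta(\tau)=\int B_\zeta(s\tau)\,w(\dd s),\qquad \sigma_\zeta^2(\tau)=\E[\Pi_\tau(\zeta)^2].
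\]
Thus $B_\zeta^w(\tau)$ is the bias of the \emph{extrapolated clipping} map $u\mapsto\int\Pi_{s\tau}(u)\,w(\dd s)$. This map is odd, equals $u$ on $[-\tau,\tau]$, and is constant beyond $R\tau$. It need not be monotone. Ordinary clipping corresponds to $w=\delta_1$.

\begin{assumption}\label{a1}
\begin{enumerate}
\item[(a)] The proximal map of $h$ is available. Positive bounds $D_h$ on the diameter of $\dom h$ and $U_f$ on $\sup_{\dom h}\|\nabla f\|_\infty$ are known.
\item[(b)] $\nabla f$ is $L_f$-Lipschitz on $\dom h$.
\item[(c)] There are $\alpha\in(0,2]$, $\beta>0$ with $\beta\ge\alpha-1$, $R_0\ge2$ and $\Lambda,\Gamma,\tau_{(1)}>0$ with the following property. For each $x\in\dom h$ and each $i$, there is a profile $w\in\cW_{R_0}$ such that $\zeta=N_i(x;\xi)$ satisfies, for all $\tau\ge\tau_{(1)}$,
\begin{subequations}
\begin{align}
\sigma_\zeta^2(\tau)&\le\Lambda\tau^{2-\alpha},\label{var}\\
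|B_\zeta^w(\tau)|&\le\Gamma\tau^{-\beta}.\label{bias}
\end{align}
\end{subequations}
\end{enumerate}
\end{assumption}

\begin{remark}
The profile may depend on $(x,i)$ and is never revealed to the algorithm. The choice $w=\delta_1$ already covers three models. Condition \eqref{moment} gives $\beta=\alpha-1$. Assumptions 1 and 2 of \cite{he} give $\beta=\alpha$, because $B_\zeta(\tau)$ is the sum of the two integrals bounded in Assumption 2 there. Symmetric noise satisfies \eqref{bias} for every $\beta$.
\end{remark}

Condition \eqref{bias} replaces unbiasedness. We say that $Y$ has \emph{generalized mean} $a$ if $B^w_{Y-a}(\tau)\to0$ as $\tau\to\infty$ for some profile $w$. The next proposition shows that this number does not depend on $w$, so that the oracle determines $\nabla f$. The results of this section are proved in Section~\ref{pf2}.

\begin{proposition}\label{p1}
A random variable has at most one generalized mean. The generalized mean equals the expectation for integrable variables, commutes with affine maps, and is linear under finite mixtures of distributions.
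\end{proposition}

\begin{remark}\label{r:pareto}
These properties leave no choice in the value. Let $\PP(Y>u)=u^{-\alpha}$ for $u\ge1$. The law of $Y$ is a mixture of the law of $2Y$, with weight $2^{-\alpha}$, and a law on $[1,2]$. Any notion of mean with the above properties must therefore satisfy $a=2^{1-\alpha}a+\E[Y\mathbf 1_{Y\le2}]$. For $\alpha\ne1$ this gives $a=\alpha/(\alpha-1)$. For $\alpha=1$ there is no solution, which explains the exclusion of skewed $u^{-1}$ terms below.
\end{remark}

Profiles can cancel any finite set of nonzero powers.

\begin{lemma}\label{l1}
Let $\lambda_1,\dots,\lambda_p$ be nonzero reals, and let $R\ge\exp(1+4\sum_k|\lambda_k|^{-1})$. Then some $w\in\cW_R$ satisfies $\int s^{\lambda_k}w(\dd s)=0$ for all $k$.
\end{lemma}

\begin{definition}\label{def:pl}
A family $\mathcal Y$ of random variables has \emph{power-law tails} of index $\alpha\in(0,2)$ if, for every $\beta\ge1$, there are $p\in\mathbb N$ and $\gamma,C_0>0$ such that each $Y\in\mathcal Y$ satisfies
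\begin{equation}\label{pl}
\Big|\PP(\pm Y>u)-c_0u^{-1}-\sum_{k=1}^pc_k^\pm u^{-\alpha_k}\Big|\le C_0u^{-1-\beta}\qquad\forall u\ge1 .
\end{equation}
Here $|c_0|,|c_k^\pm|\le C_0$, $\alpha_k\in[\alpha,C_0]$, $|\alpha_k-1|\ge\gamma$, and $c_0=0$ if $\alpha>1$. The coefficients and exponents may depend on $Y$.
\end{definition}

The definition places no condition on the law inside any fixed bounded interval. Examples are the Pareto laws of index other than $1$, the Cauchy law, and the L\'evy law, whose exponents are $\frac12,\frac32,\dots$. By the tail expansions in \cite[Chapter 2]{zol}, strictly stable laws of index other than $1$ and arbitrary skewness are also examples.

\begin{proposition}\label{p2}
Let $\mathcal Y$ have power-law tails of index $\alpha$. Each $Y\in\mathcal Y$ has a generalized mean $a(Y)$, which is the value at $z=1$ of the meromorphic continuation of $\E[\sgn(Y)|Y|^z]$ from small $\mathrm{Re}\,z>0$. For every $\beta\ge1$, the variables $\zeta=Y-a(Y)$ satisfy \eqref{var} and \eqref{bias}, with $R_0,\Lambda,\Gamma,\tau_{(1)}$ independent of $Y$.
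\end{proposition}

Our sharpest bounds hold when the expansion converges.

\begin{assumption}\label{a2}
There are $\rho,\gamma,\Gamma_1,\tau_{(2)}>0$ such that each $\zeta=N_i(x;\xi)$ with $x\in\dom h$ satisfies
\[
B_\zeta(\tau)=\sum_{k\ge1}b_k(\tau/\tau_{(2)})^{1-\alpha_k}\qquad\forall\tau\ge\tau_{(2)},
\]
where $\sum_k|b_k|\le\Gamma_1$, $\alpha_k\ge\rho k$ and $|\alpha_k-1|\ge\gamma$. Both sequences may depend on $(x,i)$.
\end{assumption}

\begin{remark}\label{r:a2}
Assumption~\ref{a2} implies \eqref{bias} for every $\beta$: use Lemma~\ref{l1} to cancel the terms with $k\le(1+\beta)/\rho$. It holds for symmetric noise. It also holds for the centered Pareto variable $\zeta=Y-a$ of Remark~\ref{r:pareto}, as one sees by expanding
\begin{equation}\label{par}
B_\zeta(\tau)=(\tau+a)^{1-\alpha}/(1-\alpha),\qquad\tau\ge|a|+1,
\end{equation}
in powers of $a/\tau$. Centered L\'evy noise is handled in the same way, with $\alpha_k=k-\frac12$.
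\end{remark}

We use the solution concepts of \cite{he}.

\begin{definition}
A random point $x$ is an \emph{$\epsilon$-stochastic optimal solution} if $\E[F(x)-F^*]\le\epsilon$, and an \emph{$\epsilon$-stochastic stationary point} if $\E[\mathrm{dist}^2(0,\partial F(x))]\le\epsilon^2$.
\end{definition}

\section{Bias-Variance Trade-off for Extrapolated Clipping}\label{sec:bv}

Consider \eqref{par} with $\alpha<1$. Raising a large threshold increases both the bias and the variance of clipping, so there is nothing to trade. The profile $(\delta_2-2^{1-\alpha}\delta_1)/(1-2^{1-\alpha})$ restores the trade-off: it reduces the bias to $\cO(\tau^{-\alpha})$ and keeps the variance of order $\tau^{2-\alpha}$. But it needs the exact value of $\alpha$, and with any other value the bias still diverges.

Algorithm~\ref{alg1} avoids estimating exponents. It looks for a center $c$ and weights $v$ that make the extrapolated clipped residuals vanish, up to sampling error, over the longest possible range of thresholds. Each test \eqref{lp} is a linear feasibility problem, and the number and size of the tests are polynomial in $m$ and $\log R$.

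\begin{algorithm}[h]
\caption{The extrapolated clipping estimator}\label{alg1}
\begin{algorithmic}[0]
\State \textbf{Input:} samples $X_1,\dots,X_m\in\R$, a bound $U>0$, a power of two $R\ge2$.
\State Set $P=m\log_2R$, $J=m\lceil\log_2m\rceil$, $\ell=4\ln(2mR)$, $\mathcal C=\{kU/m:k\in\mathbb Z,\,|k|\le m\}$.
\State For $0\le j\le J+2P$ and $c\in\mathcal C$, set $\tau_j=2^{j/m}U$ and
\[
\hat M_j(c)=\frac1m\sum_{i=1}^m\Pi_{\tau_j}(X_i-c),\quad \hat\sigma_j^2=\frac1m\sum_{i=1}^m\Pi_{\tau_j}(X_i)^2,\quad r_j=2(\hat\sigma_j+U)\sqrt{\frac\ell m}+\frac{4\tau_j\ell}m .
\]
\State Call $(j,c)\in\{0,\dots,J\}\times\mathcal C$ feasible if some $v_0,\dots,v_P\in\R$ satisfy
\begin{equation}\label{lp}
\sum_kv_k=1,\qquad\sum_k|v_k|\le R,\qquad\Big|\sum_kv_k\hat M_{t+k}(c)\Big|\le2R^2r_t\quad(j\le t\le J+P).
\end{equation}
\State \textbf{Output:} $\hat a=c$ for the lexicographically smallest feasible $(j,c)$, or $\hat a=0$ if there is none.
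\end{algorithmic}
\end{algorithm}

The following oracle inequality is the basis of all our upper bounds. Both theorems of this section are proved in Section~\ref{pf3}.

\begin{theorem}\label{t1}
Let $\zeta$ be any real random variable, let $|a|\le U$, and let $X_1,\dots,X_m$ be independent copies of $a+\zeta$. For every $w\in\cW_R$ and every $\tau\ge4U$ with $\PP(|\zeta|>\tau/2)\le1/(2R^2)$, the output of Algorithm~\ref{alg1} satisfies
\begin{equation}\label{oracle}
\big(\E[(\hat a-a)^2]\big)^{1/2}\le113R^4\bigg[\sup_{\tau'\ge\tau}|B_\zeta^w(\tau')|+(\sigma_\zeta(\tau)+U)\sqrt{\frac\ell m}+\frac{\tau\ell}m\bigg].
\end{equation}
\end{theorem}

Let $g_m(x)\in\R^n$ be obtained by making $m$ fresh oracle calls at $x$ and applying Algorithm~\ref{alg1}, with $U=U_f$, to each coordinate. From now on, $T=2^S$ with an integer $S\ge2$ is a budget parameter.

\begin{theorem}\label{t2}
Under Assumption~\ref{a1}, the bound
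\begin{equation}\label{mse}
\E[\|g_m(x)-\nabla f(x)\|^2]\le nA^2m^{-2/\kappa}\qquad\forall x\in\dom h,\ 1\le m\le T,
\end{equation}
holds with $A=CR^{5+2/\alpha}\ln T\ge U_f$ in each of the following cases:
\begin{enumerate}
\item[(i)] $R\ge R_0$ and $\kappa=2+(2-\alpha)/\beta$;
\item[(ii)] Assumption~\ref{a2} holds, $R\ge C(\ln T)^{8/\rho}$, and $\kappa=2$.
\end{enumerate}
The constants $C$ depend only on $U_f$ and on the noise constants in the assumptions used.
\end{theorem}

\section{Complexity of Stochastic Proximal Gradient Methods with Extrapolated Clipping}\label{sec:cx}

We now use $g_m$ in stochastic proximal gradient methods (SPGMs). The upper bounds are proved in Section~\ref{pf4}, and the lower bounds in Section~\ref{pf5}.

\subsection{Complexity of a Multilevel SPGM for Convex Problems}\label{s41}

\begin{assumption}\label{a3}
For some $\mu_f\ge0$, the function $f-\frac{\mu_f}2\|\cdot\|^2$ is convex on $\dom h$.
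\end{assumption}

The estimator $g_m$ is accurate only for large $m$, and a large batch in every iteration would be wasteful. Algorithm~\ref{alg2} instead uses a direction with the same expectation as $g_T$, at logarithmic expected cost.

\begin{algorithm}[h]
\caption{A multilevel SPGM with extrapolated clipping}\label{alg2}
\begin{algorithmic}[0]
\State \textbf{Input:} $x^0\in\dom h$, $T=2^S$, $R$. Let $\pi_l=2^{-l}/\sum_{j=0}^S2^{-j}$ and $g_{1/2}\equiv0$.
\For{$k=0,\dots,T-1$}
\State Draw $l\in\{0,\dots,S\}$ with probability $\pi_l$, and set
\[
H_k=\big(g_{2^l}(x^k)-g_{2^{l-1}}(x^k)\big)/\pi_l,\qquad V_k=\|H_k\|+\sqrt nU_f .
\]
\State Update $x^{k+1}=\mathrm{prox}_{\eta_kh}(x^k-\eta_kH_k)$.
\EndFor
\State \textbf{Output:} $z=\frac1T\sum_{k=1}^Tx^k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\bf convex}]\label{t3}
Let Assumptions~\ref{a1} and \ref{a3} hold, together with \eqref{mse} for some $\kappa\ge2$ and $A\ge U_f$. With $\eta_k=D_h(\sum_{t\le k}V_t^2)^{-1/2}$, Algorithm~\ref{alg2} satisfies
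\[
\E[F(z)-F^*]\le9D_hA\sqrt{n(S+1)}\;T^{-1/\kappa}.
\]
\end{theorem}

\begin{theorem}[{\bf strongly convex}]\label{t4}
In the setting of Theorem~\ref{t3}, suppose $\mu_f>0$ and take instead $\eta_k=2/(\mu_f(k+1))$. Then
\[
\E[F(z)-F^*]\le26\mu_f^{-1}(S+1)^2nA^2\,T^{-2/\kappa}.
\]
\end{theorem}

\begin{remark}\label{r:cost}
The expected number of oracle calls is at most $2(S+1)T$. For a deterministic budget, draw all levels in advance and redraw them until their total cost is at most $4(S+1)T$. This conditions on an event of probability at least $1/2$, so it at most doubles both bounds.
\end{remark}

\subsection{Complexity of a Minibatch SPGM for Nonconvex Problems}\label{s42}

For nonconvex problems the best batch size depends on the unknown $\kappa$. Algorithm~\ref{alg3} tries every dyadic batch size and then compares the results. It makes $2(S+1)T$ oracle calls.

\begin{algorithm}[h]
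\caption{A minibatch SPGM with extrapolated clipping}\label{alg3}
\begin{algorithmic}[0]
\State \textbf{Input:} $x^0\in\dom h$, $T=2^S$, $R$.
\For{$l=0,\dots,S$}
\State Starting from $x^0$, for $0\le k<T/2^l$ compute $g^k=g_{2^l}(x^k)$ and
\[
x^{k+1}=\mathrm{prox}_{h/L_f}(x^k-g^k/L_f),\qquad d^{k+1}=L_f(x^k-x^{k+1})-g^k .
\]
\State Draw $(y_l,d_l)$ uniformly from the pairs $(x^k,d^k)$, $1\le k\le T/2^l$.
\EndFor
\State \textbf{Output:} a point $y$ among $y_0,\dots,y_S$ that minimizes $\|g_T(y_l)+d_l\|$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\bf nonconvex}]\label{t5}
Under Assumption~\ref{a1} and \eqref{mse}, Algorithm~\ref{alg3} satisfies
\[
\E[\mathrm{dist}^2(0,\partial F(y))]\le\min_{0\le l\le S}\Big\{\frac{64L_f(F(x^0)-F^*)2^l}{T}+42(S+1)nA^22^{-2l/\kappa}\Big\}.
\]
\end{theorem}

\subsection{Oracle Complexity and Its Optimality}\label{s43}

Combining the preceding theorems gives our main complexity result.

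\begin{corollary}\label{cor}
Let Assumption~\ref{a1} hold, and let $R$ be the least power of two with $R\ge(\ln T)^q$. Algorithm~\ref{alg2} finds an $\epsilon$-stochastic optimal solution with $\tO(n^{\kappa/2}\epsilon^{-\kappa})$ oracle calls if $f$ is convex, and with $\tO(n^{\kappa/2}\epsilon^{-\kappa/2})$ calls if $f$ is strongly convex. Algorithm~\ref{alg3} finds an $\epsilon$-stochastic stationary point with $\tO(n^{\kappa/2}\epsilon^{-\kappa-2})$ calls. These bounds hold
\begin{enumerate}
\item[(i)] for $q=1$ and $\kappa=2+(2-\alpha)/\beta$;
\item[(ii)] for $q=1$ and every $\kappa>2$, if the family $\{N_i(x;\xi)\}$ has power-law tails;
\item[(iii)] for any fixed $q\ge9/\rho$ and $\kappa=2$, if Assumption~\ref{a2} holds.
\end{enumerate}
\end{corollary}

\begin{remark}
With $q=1$ the algorithms use no information about the noise. In particular, they recover the first two columns of Table~\ref{tab}, up to logarithms, without a tuned threshold.
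\end{remark}

The next theorem applies to every randomized algorithm with a fixed budget of oracle calls. Its instances have $D_h=U_f=2$ and $L_f=1$, and $\mu_f=1$ in the strongly convex case.

\begin{theorem}[{\bf lower bounds}]\label{t6}
The following statements hold for all $n\ge1$ and all sufficiently small $\epsilon$.
\begin{enumerate}
\item[(i)] Fix $\alpha,\beta$ as in Assumption~\ref{a1}(c), and let $\kappa=2+(2-\alpha)/\beta$. Under Assumption~\ref{a1} with $(R_0,\Lambda,\Gamma,\tau_{(1)})=(2,4,2^\beta,1)$, finding an $\epsilon$-stochastic optimal solution requires, in the worst case, $\Omega(n^{\kappa/2}\epsilon^{-\kappa})$ calls for convex $f$ and $\Omega(n^{\kappa/2}\epsilon^{-\kappa/2})$ calls for strongly convex $f$.
\item[(ii)] Fix $\alpha\in(0,2)\setminus\{1\}$. Under Assumptions~\ref{a1} and \ref{a2}, with suitable constants depending only on $\alpha$, the corresponding lower bounds are
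\[
\Omega\big(n\epsilon^{-2}\ln^{4-2\alpha}(1/\epsilon)\big)\quad\text{and}\quad\Omega\big(n\epsilon^{-1}\ln^{4-2\alpha}(1/\epsilon)\big),
\]
even if the exponents are known to be $\alpha_k=\alpha+k-1$.
\end{enumerate}
\end{theorem}

\begin{remark}
Under Assumption~\ref{a2}, the price of heavy tails in convex problems thus lies between two powers of $\ln(1/\epsilon)$. We do not determine the exact power, and we prove no lower bound for nonconvex problems. The factors hidden in our upper bounds are large, and we have not tested the methods numerically.
\end{remark}

\section{Regression with Singular Losses}\label{sec:app}

We now show that Assumption~\ref{a1}(c) arises without any artificial centering of the noise. Let $\xi=(\omega,b)$ consist of features and a response, and let $\varphi(x,\omega)$ be a prediction model. For $\theta\in(-1,\frac12)\setminus\{0\}$ and $c_\pm\in\R$, define $\phi(t)=c_\pm|t|^\theta$ for $\pm t>0$, and set
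\begin{equation}\label{reg}
f(x)=\E[\phi(b-\varphi(x,\omega))],\qquad G(x;\xi)=-\phi'(b-\varphi(x,\omega))\nabla_x\varphi(x,\omega).
\end{equation}
Here $G$ is the ordinary gradient of the sampled loss. For $\theta>0$, $\phi$ includes the asymmetric $\ell_\theta$ losses, and $G$ typically has infinite variance. For $\theta<0$, $\phi$ is an integrable singular potential, and $G$ typically has no mean.

\begin{proposition}\label{p3}
Let $\dom h$ be bounded. Suppose that $\varphi(\cdot,\omega)$ is twice continuously differentiable, and that it and its first two derivatives are bounded on bounded sets, uniformly in $\omega$. Suppose that $b$ has a smooth conditional density $p(\cdot\,|\,\omega)$ with $\sup_{\omega,b}(1+b^2)|\partial_b^kp(b\,|\,\omega)|<\infty$ for each $k\ge0$. Then \eqref{reg} satisfies Assumption~\ref{a1}(b), and satisfies Assumption~\ref{a1}(c) with $\alpha=1/(1-\theta)$ and every $\beta\ge1$. Hence the bounds of Corollary~\ref{cor} hold with $q=1$ for every $\kappa>2$.
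\end{proposition}

The proof is in Section~\ref{pf6}. The following instance shows why no choice of thresholds can rescue ordinary clipping. Take $n=1$, $\varphi(x,\omega)=x$, $\theta=-\frac12$ and $(c_+,c_-)=(1,0)$. Let $h$ be the indicator function of $[0,1]$. Let $b$ have a smooth density that vanishes on $(-\infty,-1]$ and equals $e^{-b}/2$ on $[0,\infty)$. For $x\in[0,1]$,
\[
f(x)=\tfrac{\sqrt\pi}2e^{-x},\qquad G(x;\xi)=\tfrac12(b-x)^{-3/2}\mathbf 1_{b>x}\ge0 .
\]
The problem is strongly convex with solution $x=1$. Although $f'<0$, every stochastic gradient is nonnegative. Started at $x^0=0$, the projected stochastic gradient method therefore never moves. The same holds for its variants with clipping, normalization, signs, momentum or minibatch medians. In contrast, Algorithm~\ref{alg2} solves this problem with $\epsilon^{-1-o(1)}$ calls to the same oracle.

\section{Proof of the Main Results}\label{sec:pf}

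\subsection{Proof of the Main Results in Section \ref{sec:not}}\label{pf2}

\begin{proof}[\textbf{Proof of Proposition \ref{p1}}]
The difference $\Pi_\tau(Y)-\Pi_\tau(Y-a)$ is bounded by $|a|$ and tends to $a$ pointwise. By dominated convergence, $B^w_{Y-a}(\tau)\to0$ if and only if $B_Y^w(\tau)\to a$.

For profiles $w,w'$, let $w\star w'=w'\star w$ be the image of $w\otimes w'$ under multiplication. It is again a profile. If $B^w_Y(\tau)\to a$, then
\[
B_Y^{w\star w'}(\tau)=\int B_Y^w(s\tau)\,w'(\dd s)\to a .
\]
Exchanging $w$ and $w'$ proves uniqueness. The same identity provides a common profile for finitely many variables, and linearity under mixtures follows. For integrable $Y$, take $w=\delta_1$. Translations are covered by the definition, and dilations by $B_{\lambda Y}(\tau)=\lambda B_Y(\tau/|\lambda|)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l1}}]
Put $t_k=4/|\lambda_k|$. Let $\nu_k$ be the uniform law on $[0,t_k]$ minus $(\delta_{t_k}-\delta_0)/(\lambda_kt_k)$. Then $\nu_k$ has mass $1$, and
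\[
\int e^{zt}\nu_k(\dd t)=\frac{e^{zt_k}-1}{zt_k}\Big(1-\frac z{\lambda_k}\Big)
\]
vanishes at $z=\lambda_k$. At $z=\mathrm i|\lambda_k|y$ with $y$ real, its squared modulus is
\[
\frac{\sin^2y\,\cos^2y}{y^2}(1+y^2)\le\cos^2y+\sin^2y=1 .
\]
Let $\nu$ be the convolution of $\nu_1,\dots,\nu_p$ and the uniform law on $[0,1]$. It has mass $1$ and is supported in $[0,H]$, where $H=1+\sum_kt_k$. By Plancherel's theorem, its density has $L^2$ norm at most $1$. Its total variation is therefore at most $\sqrt H\le e^H\le R$. The image of $\nu$ under $t\mapsto e^t$ is the required profile.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p2}}]
Fix $\beta\ge1$. All implicit constants below are uniform over $\mathcal Y$. Let $e^\pm(u)$ be the expression inside the absolute value in \eqref{pl}, and set
\[
a^\pm=\int_0^1\PP(\pm Y>u)\,\dd u+\int_1^\infty e^\pm(u)\,\dd u+\sum_k\frac{c_k^\pm}{\alpha_k-1},\qquad a=a^+-a^- .
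\]
Then $a=\cO(1)$, and for $t\ge1$,
\[
\int_0^t\PP(\pm Y>u)\,\dd u=a^\pm+c_0\ln t+\sum_k\frac{c_k^\pm t^{1-\alpha_k}}{1-\alpha_k}+\cO(t^{-\beta}).
\]
Let $\zeta=Y-a$ and $\tau\ge2|a|+2$. Since $a+\Pi_\tau(\zeta)$ is the projection of $Y$ onto $[a-\tau,a+\tau]$,
\begin{align*}
B_\zeta(\tau)&=\int_0^{\tau+a}\PP(Y>u)\,\dd u-\int_0^{\tau-a}\PP(-Y>u)\,\dd u-a\\
&=c_0\ln\frac{\tau+a}{\tau-a}+\sum_k\frac{c_k^+(\tau+a)^{1-\alpha_k}-c_k^-(\tau-a)^{1-\alpha_k}}{1-\alpha_k}+\cO(\tau^{-\beta}).
\end{align*}
Expand in $a/\tau$ to order $\lceil\beta\rceil$. Up to $\cO(\tau^{-\beta})$, the result is a combination of at most $(p+1)(\lceil\beta\rceil+1)$ powers $\tau^\lambda$. The exponents have the form $-j$ with $j\ge1$, or $1-\alpha_k-j$ with $j\ge0$, so each satisfies $|\lambda|\ge\min\{\gamma,\alpha,1\}$. Lemma~\ref{l1} gives a profile that cancels them all, with $R_0$ independent of $Y$. This proves \eqref{bias} and shows that $a=a(Y)$. Moreover, $\PP(|\zeta|>u)=\cO(u^{-\alpha})$, so $\sigma_\zeta^2(\tau)=\int_0^\tau2u\,\PP(|\zeta|>u)\,\dd u$ satisfies \eqref{var}.

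Finally, put $D(u)=\PP(Y>u)-\PP(-Y>u)$. For $0<\mathrm{Re}\,z<\min\{\alpha,1\}$,
\[
\E[\sgn(Y)|Y|^z]=z\bigg[\int_0^1u^{z-1}D(u)\,\dd u+\int_1^\infty u^{z-1}(e^+(u)-e^-(u))\,\dd u+\sum_k\frac{c_k^+-c_k^-}{\alpha_k-z}\bigg].
\]
The right side is meromorphic for $0<\mathrm{Re}\,z<1+\beta$ and equals $a$ at $z=1$.
\end{proof}

\subsection{Proof of the Main Results in Section \ref{sec:bv}}\label{pf3}

\begin{proof}[\textbf{Proof of Theorem \ref{t1}}]
Let $\mathcal E$ be the bracket in \eqref{oracle}, and let $\bar B$ be its first term. Since $|\hat a-a|\le2U$, we may assume $\mathcal E<U$. Then $\tau\le mU\le\tau_J$ and $\bar B\le U\le r_J$. The sequence $r_j$ is nondecreasing and $r_j/\tau_j$ is nonincreasing. Hence
\begin{equation}\label{dbl}
r_{j+1}\le2r_j,\qquad r_{j+k}\le Rr_j\quad(0\le k\le P).
\end{equation}

\emph{Step 1: concentration.} Let $M_j(c)=\E[\hat M_j(c)]$, $\sigma_j^2=\E[\hat\sigma_j^2]$ and $y_j=\tau_j\sqrt{\ell/m}$. We use Bernstein's inequality \cite[Theorem 2.10]{blm} in the following form. If $|Z|\le\bar z$, then with probability at least $1-2e^{-\ell}$ the average of $m$ independent copies of $Z$ is within $\sqrt{2\E[Z^2]\ell/m}+\bar z\ell/(3m)$ of $\E[Z]$.

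Apply this to every $\hat M_j(c)$ and $\hat\sigma_j^2$. There are $(J+2P+1)(2m+2)\le8m^3R$ such averages, so all the bounds hold on an event of probability at least $1-1/m$. Steps 2 to 4 take place on this event. There $|\hat\sigma_j^2-\sigma_j^2|\le\sqrt2\sigma_jy_j+y_j^2/3$, which implies $|\hat\sigma_j-\sigma_j|\le2y_j$. Since $|\Pi_{\tau_j}(X_i-c)|\le|\Pi_{\tau_j}(X_i)|+U$, we obtain for all $j$ and $c\in\mathcal C$ that
\begin{equation}\label{conc}
|\hat M_j(c)-M_j(c)|\le(\sigma_j+U)\sqrt{\frac{2\ell}m}+\frac{\tau_j\ell}{3m}\le r_j\le2(\sigma_j+U)\sqrt{\frac\ell m}+\frac{8\tau_j\ell}m .
\end{equation}

\emph{Step 2: the reference scale.} Let $j_0$ be the first index with $\tau_{j_0}\ge\tau$. Let $j_*$ be the first index $j\ge j_0$ with $r_j\ge\bar B$. Both are at most $J$. We have $\tau_{j_0}\le2\tau$ and $\sigma_{j_0}\le2\sigma_\zeta(\tau)+U$, so \eqref{conc} gives $r_{j_0}\le16\mathcal E$. If $j_*>j_0$, then $r_{j_*}\le2\bar B$ by \eqref{dbl}. In both cases $r_{j_*}\le16\mathcal E$.

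\emph{Step 3: feasibility at the reference scale.} For $0\le k\le P$, let $w_k=w([2^{k/m},2^{(k+1)/m})\cap[1,R])$. Then $\sum_kw_k=1$ and $\sum_k|w_k|\le R$. For $s$ in the $k$th interval,
\[
0\le s\tau_t-\tau_{t+k}\le R\tau_t/m\le Rr_t/4 .
\]
Also, $M_j(a):=\E[\Pi_{\tau_j}(X_1-a)]=B_\zeta(\tau_j)$, and $B_\zeta$ is $1$-Lipschitz. Thus, for $j_*\le t\le J+P$,
\begin{equation}\label{true}
\Big|\sum_kw_kM_{t+k}(a)\Big|\le\bar B+R^2r_t/4\le R^2r_t/2 .
\end{equation}
Choose $c_*\in\mathcal C$ with $|c_*-a|\le U/m\le r_t/4$. By \eqref{dbl}--\eqref{true},
\[
\Big|\sum_kw_k\hat M_{t+k}(c_*)\Big|\le R^2r_t/2+Rr_t/4+R^2r_t\le2R^2r_t .
\]
So $(j_*,c_*)$ is feasible, and the selected index is at most $j_*$. Let $v$ be weights that certify the selected pair. From \eqref{lp}, \eqref{dbl} and \eqref{conc},
\begin{equation}\label{fit}
\Big|\sum_kv_kM_{t+k}(\hat a)\Big|\le3R^2r_t\qquad(j_*\le t\le J+P).
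\end{equation}

\emph{Step 4: the two weight vectors commute.} Define
\[
\Phi(c)=\sum_{k,k'=0}^Pv_kw_{k'}M_{j_*+k+k'}(c).
\]
Summing first over $k$ and using \eqref{fit} and \eqref{dbl} gives $|\Phi(\hat a)|\le3R^4r_{j_*}$. Summing first over $k'$ and using \eqref{true} gives $|\Phi(a)|\le R^4r_{j_*}/2$.

For $j\ge j_*$, the difference $\Pi_{\tau_j}(\zeta)-\Pi_{\tau_j}(\zeta+a-c)$ lies between $0$ and $c-a$. For $c\in\mathcal C$ it equals $c-a$ whenever $|\zeta|\le\tau/2$, because $|c-a|\le2U\le\tau/2$. Hence
\[
|M_j(a)-M_j(c)-(c-a)|\le|c-a|/(2R^2).
\]
The weights $v_kw_{k'}$ sum to $1$, and their absolute values sum to at most $R^2$. Taking $c=\hat a$ therefore gives $|\Phi(a)-\Phi(\hat a)-(\hat a-a)|\le|\hat a-a|/2$. It follows that
\[
|\hat a-a|\le2|\Phi(a)|+2|\Phi(\hat a)|\le7R^4r_{j_*}\le112R^4\mathcal E .
\]
The exceptional event adds at most $2U/\sqrt m\le2\mathcal E$ to the root mean square error. This proves \eqref{oracle}.
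\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t2}}]
Fix $\zeta=N_i(x;\xi)$ and put $\bar\tau=R^{2/\alpha}\max\{1,4U_f,2\tau_{(1)},2(2\Lambda)^{1/\alpha}\}$. For $\tau\ge\bar\tau$, condition \eqref{var} gives $\PP(|\zeta|>\tau/2)\le\Lambda(\tau/2)^{-\alpha}\le1/(2R^2)$, so Theorem~\ref{t1} applies. Since $\ell\le CR\ln T$, it is enough to bound the bracket in \eqref{oracle} by $C\bar\tau\ell m^{-1/\kappa}$ and then sum the squared errors over the coordinates.

(i) Take the profile of Assumption~\ref{a1}(c) and $\tau=\bar\tau m^{1/(\kappa\beta)}$. The bias term is at most $\Gamma m^{-1/\kappa}$. The power of $m$ in the bound on $\sigma_\zeta(\tau)/\sqrt m$ is $\frac{2-\alpha}{2\kappa\beta}-\frac12=-\frac1\kappa$. The power of $m$ in $\tau/m$ is $\frac1{\kappa\beta}-1$, which is at most $-\frac1\kappa$ because $\beta\ge\alpha-1$. Finally, $m^{-1/2}\le m^{-1/\kappa}$.

(ii) Let $p=\lceil(1+\ln T)/\rho\rceil$ and $\lambda_k=1-\alpha_k$. We have $|\lambda_k|\ge\gamma$ for all $k$, and $|\lambda_k|\ge\rho k/2$ for $k\ge2/\rho$. Hence
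\[
\exp\Big(1+4\sum_{k\le p}|\lambda_k|^{-1}\Big)\le\exp\Big(1+\frac8{\rho\gamma}+\frac8\rho(1+\ln p)\Big)\le C(\ln T)^{8/\rho}\le R .
\]
By Lemma~\ref{l1}, some $w\in\cW_R$ cancels the first $p$ terms in Assumption~\ref{a2}. The remaining terms have $\lambda_k\le-\ln T$. With $\tau=\max\{\bar\tau,e\tau_{(2)}\}$, the bias term is thus at most $R\Gamma_1/T\le\bar\tau\Gamma_1m^{-1/2}$. The other terms are at most $C\bar\tau\ell m^{-1/2}$.
\end{proof}

\subsection{Proof of the Upper Bounds in Section \ref{sec:cx}}\label{pf4}

\begin{proof}[\textbf{Proof of Theorems \ref{t3} and \ref{t4}}]
Let $\E_k$ denote expectation given the history up to $x^k$. The sum over levels telescopes, so $\E_k[H_k]=\E_k[g_T(x^k)]$. By \eqref{mse} and $\kappa\ge2$, we have $\E_k[\|g_{2^l}(x^k)-g_{2^{l-1}}(x^k)\|^2]\le6nA^22^{-2l/\kappa}$ for $l\ge1$. This also holds for $l=0$, since $\|g_1\|^2\le nU_f^2$. As $1/\pi_l\le2^{l+1}$, we get $\E_k[\|H_k\|^2]\le12(S+1)nA^2T^{1-2/\kappa}$. Therefore
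\begin{equation}\label{ml}
\|\E_k[H_k]-\nabla f(x^k)\|\le\sqrt nAT^{-1/\kappa},\qquad\E_k[V_k^2]\le25(S+1)nA^2T^{1-2/\kappa}.
\end{equation}

Let $x^*$ solve \eqref{pb}, and write $D_k=\|x^k-x^*\|$ and $s_k=\|x^{k+1}-x^k\|$. The optimality condition of the proximal step, the bound $\|\nabla f\|\le\sqrt nU_f$ and Assumption~\ref{a3} give
\begin{align*}
h(x^{k+1})-h(x^*)&\le\langle H_k,x^*-x^{k+1}\rangle+(D_k^2-D_{k+1}^2-s_k^2)/(2\eta_k),\\
f(x^{k+1})-f(x^*)&\le\langle\nabla f(x^k),x^k-x^*\rangle-\mu_fD_k^2/2+\sqrt nU_fs_k .
\end{align*}
Adding them and using $V_ks_k-s_k^2/(2\eta_k)\le\eta_kV_k^2/2$ yields
\begin{equation}\label{step}
F(x^{k+1})-F^*\le\langle\nabla f(x^k)-H_k,x^k-x^*\rangle-\frac{\mu_fD_k^2}2+\frac{D_k^2-D_{k+1}^2}{2\eta_k}+\frac{\eta_kV_k^2}2 .
\end{equation}

For Theorem~\ref{t3}, put $\bar V=(\sum_{k<T}V_k^2)^{1/2}$. The steps are nonincreasing and $D_k\le D_h$, so the third terms of \eqref{step} sum to at most $D_h\bar V/2$. The fourth terms sum to at most $D_h\bar V$, because $\sum_kV_k^2(\sum_{t\le k}V_t^2)^{-1/2}\le2\bar V$. By \eqref{ml}, each inner product has expectation at most $D_h\sqrt nAT^{-1/\kappa}$, and $\E[\bar V]\le5A\sqrt{n(S+1)}\,T^{1-1/\kappa}$. Dividing by $T$ and using the convexity of $F$ proves the claim.

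For Theorem~\ref{t4}, Young's inequality and \eqref{ml} bound the conditional expectation of the inner product by $\mu_fD_k^2/4+nA^2T^{-2/\kappa}/\mu_f$. Thus \eqref{step} gives
\[
\E[F(x^{k+1})-F^*]\le\frac{\mu_f}4\E[kD_k^2-(k+1)D_{k+1}^2]+\frac{nA^2T^{-2/\kappa}}{\mu_f}+\frac{\E[V_k^2]}{\mu_f(k+1)} .
\]
Average over $k<T$, and use \eqref{ml}, the bound $\sum_{k<T}(k+1)^{-1}\le S+1$ and the convexity of $F$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t5}}]
Consider one step of run $l$, and put $e=g^k-\nabla f(x^k)$ and $s=x^{k+1}-x^k$. Since $d^{k+1}\in\partial h(x^{k+1})$ and $\nabla f$ is Lipschitz,
\[
F(x^{k+1})\le F(x^k)-\langle e,s\rangle-\tfrac{L_f}2\|s\|^2\le F(x^k)-\tfrac{L_f}4\|s\|^2+\|e\|^2/L_f .
\]
Consequently,
\[
\|\nabla f(x^{k+1})+d^{k+1}\|^2\le(2L_f\|s\|+\|e\|)^2\le32L_f(F(x^k)-F(x^{k+1}))+34\|e\|^2 .
\]
Let $\Delta_l=\|\nabla f(y_l)+d_l\|$. Averaging over $k$ and using \eqref{mse} gives
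\[
\E[\Delta_l^2]\le32L_f(F(x^0)-F^*)2^l/T+34nA^22^{-2l/\kappa}.
\]
For every $l$, the selection rule ensures $\mathrm{dist}(0,\partial F(y))\le\Delta_l+2\max_j\|g_T(y_j)-\nabla f(y_j)\|$. The selection uses fresh samples, so
\[
\E[\mathrm{dist}^2(0,\partial F(y))]\le2\E[\Delta_l^2]+8(S+1)nA^2T^{-2/\kappa}.
\]
The theorem follows from $2^l\le T$ and $68+8(S+1)\le42(S+1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
In cases (i) and (iii), the requirement on $R$ in Theorem~\ref{t2} holds once $T$ exceeds a constant, and $A$ is polylogarithmic in $T$. The convex bounds follow from Theorems~\ref{t3} and \ref{t4} and Remark~\ref{r:cost}. In Theorem~\ref{t5}, choose the least $l\ge0$ for which the second term is at most $\epsilon^2/2$. Then $2^l=\tO(n^{\kappa/2}\epsilon^{-\kappa})$, and $T\ge2^l\max\{1,128L_f(F(x^0)-F^*)/\epsilon^2\}$ suffices. In case (ii), the noise has generalized mean zero by \eqref{bias}. Propositions~\ref{p1} and \ref{p2} then show that (i) applies with every $\beta\ge1$.
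\end{proof}

\subsection{Proof of the Lower Bounds in Section \ref{s43}}\label{pf5}

\begin{proof}[\textbf{Proof of Theorem \ref{t6}}]
We begin with the standard reduction of Assouad. Let $h$ be the indicator function of $[-n^{-1/2},n^{-1/2}]^n$. Take $(\mu,a)=(0,5\epsilon/\sqrt n)$ in the convex case, and $(\mu,a)=(1,3\sqrt{\epsilon/n})$ in the strongly convex case. For small $\epsilon$ we have $a\le\frac12n^{-1/2}$. For $\iota\in\{\pm1\}^n$, let
\[
f(x)=\tfrac\mu2\|x\|^2+a\langle\iota,x\rangle,\qquad G(x;\xi)=\mu x+\xi,
\]
where the $\xi_i$ are independent with laws $P_{\iota_i}$ chosen below. Each coordinate with $\iota_ix_i\ge0$ contributes at least $a/\sqrt n$ to $F(x)-F^*$ if $\mu=0$, and at least $a^2/2$ if $\mu=1$. The other coordinates contribute nonnegative amounts.

After $N$ calls, the output is a function of $N$ copies of $\xi$ and an independent seed. Suppose $N\,\mathrm{KL}(P_+\|P_-)\le1/2$. By Pinsker's inequality, flipping $\iota_i$ changes the law of the output by at most $1/2$ in total variation. For uniformly random $\iota$, the expected number of coordinates with $\iota_ix_i\ge0$ is then at least $n/4$, and the expected gap exceeds $\epsilon$. Hence every successful algorithm has
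\begin{equation}\label{kl}
N>1/(2\,\mathrm{KL}(P_+\|P_-)).
\end{equation}

(i) Let $u=(2a)^{-1/\beta}\ge1$ and $\chi=au^{\alpha-1}=u^{\alpha-1-\beta}/2\le1/2$. Let $P_\pm$ put mass $(1\pm\chi)u^{-\alpha}/2$ at $u$, mass $(1\mp\chi)u^{-\alpha}/2$ at $-u$, and the rest at $0$. Its mean is $\pm a$. The noise $\zeta=\xi_i\mp a$ has $\E[|\zeta|^\alpha]\le4$, which gives \eqref{var}. For $\tau\ge2u$ we have $B_\zeta(\tau)=0$. For $\tau<2u$ we have $|B_\zeta(\tau)|\le2a\le2^\beta\tau^{-\beta}$. So \eqref{bias} holds with $w=\delta_1$. Finally,
\[
\mathrm{KL}(P_+\|P_-)=u^{-\alpha}\chi\ln\frac{1+\chi}{1-\chi}\le4u^{-\alpha}\chi^2=(2a)^\kappa,
\]
and \eqref{kl} proves (i).

(ii) We perturb one tail by M\"untz--Legendre polynomials (cf.\ \cite[Section 3.4]{be}). Define $Q_k(y)=\sum_{j=0}^kq_{kj}y^j$ through the partial fraction expansion
\[
\psi_k(z):=\frac{\prod_{j=0}^{k-1}(j-z)}{\prod_{j=0}^k(z+\alpha+j)}=\sum_{j=0}^k\frac{q_{kj}}{z+\alpha+j},\qquad q_{kj}=\frac{(-1)^j\prod_{i=0}^{k-1}(i+j+\alpha)}{j!\,(k-j)!}.
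\]
Then $\int_0^1y^{z+\alpha-1}Q_k(y)\,\dd y=\psi_k(z)$ for $z\ge0$, and this vanishes for $z=0,\dots,k-1$. So the $Q_k$ are orthogonal for the weight $y^{\alpha-1}$, with squared norms $q_{kk}\psi_k(k)=1/(2k+\alpha)$. Also $|q_{kj}|\le\binom{j+k+1}k\binom kj$, whence $\sum_j|q_{kj}|\le2\cdot8^k$. The numbers
\[
e_k=\psi_k(-1)=\frac1{\alpha-1}\prod_{j=1}^k\Big(1+\frac{\alpha-1}j\Big)^{-1}
\]
satisfy $|e_k|=\Theta(k^{1-\alpha})$. Set $p=\lfloor\frac14\ln(1/a)\rfloor$ and
\[
Z=\sum_{k=1}^p(2k+\alpha)e_k^2=\Theta(p^{4-2\alpha}),\qquad Q(y)=\frac1Z\sum_{k=1}^p(2k+\alpha)e_kQ_k(y)=\sum_{j=0}^pq_jy^j .
\]
By construction,
\begin{equation}\label{Q}
\int_0^1y^{\alpha-1}Q\,\dd y=0,\qquad\int_0^1y^{\alpha-1}Q^2\,\dd y=\frac1Z,\qquad\sum_j\frac{q_j}{\alpha+j-1}=1 .
\end{equation}
Moreover, $a\sum_j|q_j|\le Ca9^p\le Ca^{2/5}$.

Let $p_0$ be the density equal to $1/4$ on $[-1,1]$ and to $\frac\alpha4|u|^{-1-\alpha}$ elsewhere. Put
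\[
p_\pm(u)=p_0(u)\pm au^{-1-\alpha}Q(1/u)\mathbf 1_{u>1}.
\]
For small $a$ we have $|p_\pm-p_0|\le p_0/2$. By \eqref{Q}, the functions $p_\pm$ are the densities of laws $P_\pm$, and
\[
\mathrm{KL}(P_+\|P_-)\le\int\frac{(p_+-p_-)^2}{p_-}\,\dd u\le\frac{32a^2}{\alpha Z}.
\]
Together with \eqref{kl}, this gives $N=\Omega(a^{-2}\ln^{4-2\alpha}(1/a))$, which implies both bounds.

It remains to check the assumptions. Condition \eqref{var} follows from $p_\pm\le2p_0$. Let $\zeta=\xi_i-a$ with $\xi_i\sim P_+$; for $P_-$, replace $a$ by $-a$. For $\tau\ge2$, direct integration gives
\[
B_\zeta(\tau)=\frac{(\tau+a)^{1-\alpha}-(\tau-a)^{1-\alpha}}{4(1-\alpha)}+a\sum_j\frac{q_j}{\alpha+j-1}\Big(1-\frac{(\tau+a)^{1-\alpha-j}}{\alpha+j}\Big)-a .
\]
The constant terms cancel by \eqref{Q}. For $\lambda=1-\alpha-j$, expand $(\tau\pm a)^\lambda$ in the powers $(\tau/2)^{\lambda-i}$, $i\ge0$. The absolute values of the coefficients sum to at most $2^\lambda(4/3)^{|\lambda|}\le3$. So Assumption~\ref{a2} holds with $\tau_{(2)}=2$, $\alpha_k=\alpha+k-1$, and constants depending only on $\alpha$. By Remark~\ref{r:a2}, condition \eqref{bias} holds as well, for instance with $\beta=1$.
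\end{proof}

\subsection{Proof of the Main Result in Section \ref{sec:app}}\label{pf6}

\begin{proof}[\textbf{Proof of Proposition \ref{p3}}]
Given $\omega$, the residual $t=b-\varphi(x,\omega)$ has density $q(t)=p(t+\varphi(x,\omega)\,|\,\omega)$. Thus $f(x)=\E[\int\phi(t)q(t)\,\dd t]$. Since $|\phi(t)|/(1+t^2)$ is integrable, we may differentiate twice under the integral. This gives Assumption~\ref{a1}(b) and
\begin{equation}\label{grad}
\nabla_if(x)=\E\Big[\nabla_i\varphi(x,\omega)\int\phi(t)q'(t)\,\dd t\Big].
\end{equation}

Put $q_\pm(t)=q(\pm t)$ and $e_\pm=\mp c_\pm\theta\,\nabla_i\varphi(x,\omega)$. On $\{\pm t>0\}$ we have $G_i=e_\pm|t|^{-1/\alpha}$. Given $\omega$, the event $\{\pm t>0,\ |G_i|>u\}$ therefore has probability
\[
\int_0^{(|e_\pm|/u)^\alpha}q_\pm(t)\,\dd t,
\]
and $G_i$ has the sign of $e_\pm$ on it. Apply Taylor's theorem to $q_\pm$ at $0$ and average over $\omega$. This expands both tails of $G_i$ in the powers $u^{-k\alpha}$, $k\ge1$, to any order and uniformly in $(x,i)$. Since $\alpha\in(\frac12,2)\setminus\{1\}$, no exponent $k\alpha$ equals $1$. Hence the family $\{G_i(x;\xi)\}$ has power-law tails.

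By Proposition~\ref{p2}, it remains to show that the generalized mean of $G_i$ is $\nabla_if(x)$. For $0<\mathrm{Re}\,z<\alpha$, integration by parts gives
\[
\E[\sgn(G_i)|G_i|^z]=\frac1{z/\alpha-1}\sum_\pm\E\Big[\sgn(e_\pm)|e_\pm|^z\int_0^\infty t^{1-z/\alpha}q_\pm'(t)\,\dd t\Big].
\]
The right side is meromorphic on the strip $0<\mathrm{Re}\,z<2\alpha$, which contains $1$. Since $1-1/\alpha=\theta$ and $q_\pm'(t)=\pm q'(\pm t)$, its value at $z=1$ is
\[
\sum_\pm\E\Big[c_\pm\nabla_i\varphi(x,\omega)\int_0^\infty t^\theta q'(\pm t)\,\dd t\Big].
\]
This equals \eqref{grad}, which completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{armacki} A. Armacki, D. Bajovi\'c, D. Jakoveti\'c, and S. Kar. Sharp high-probability rates for nonlinear SGD under heavy-tailed noise via symmetrization. arXiv:2507.09093, 2025.
\bibitem{bg} J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In \emph{Winter Simulation Conference}, 2015.
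\bibitem{be} P. Borwein and T. Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{dl} R. Dorfman and K. Y. Levy. Adapting to mixing time in stochastic optimization with Markovian data. In \emph{ICML}, 2022.
\bibitem{fhl} I. Fatkhullin, F. H\"ubler, and G. Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860, 2025.
\bibitem{glz} S. Ghadimi, G. Lan, and H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. \emph{Math. Program.}, 155, 2016.
\bibitem{gl} A. Goldenshluger and O. Lepski. Universal pointwise selection rule in multivariate function estimation. \emph{Bernoulli}, 14, 2008.
\bibitem{gray} J. E. Gray and A. Vogt. The mean: axiomatics, generalizations, applications. arXiv:1210.3908, 2012.
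\bibitem{grohs} P. Grohs and D. Nobile. Is variational Monte Carlo robust? Sharp moment thresholds and heavy-tailed stochastic optimization. arXiv:2606.26009, 2026.
\bibitem{hardy} G. H. Hardy. \emph{Divergent Series}. Clarendon Press, 1949.
\bibitem{he} C. He. Bias-variance trade-off for clipped stochastic first-order methods: From bounded variance to infinite mean. arXiv:2512.14686, 2025.
\bibitem{hill} J. B. Hill and S. Chaudhuri. Heavy tail robust estimation and inference for average treatment effects. arXiv:2412.08458, 2024.
\bibitem{hch} Y. Hu, X. Chen, and N. He. On the bias-variance-cost tradeoff of stochastic optimization. In \emph{NeurIPS}, 2021.
\bibitem{huber} P. J. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.}, 35, 1964.
\bibitem{jn} A. Juditsky and A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. \emph{Appl. Comput. Harmon. Anal.}, 27, 2009.
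\bibitem{lan} G. Lan. \emph{First-order and Stochastic Optimization Methods for Machine Learning}. Springer, 2020.
\bibitem{lepski} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35, 1990.
\bibitem{lopez} P. L\'opez R\'ios and G. J. Conduit. Tail-regression estimator for heavy-tailed distributions of known tail indices and its application to continuum quantum Monte Carlo data. \emph{Phys. Rev. E}, 99, 2019.
\bibitem{weak} A. Nekrasova, M. Sidorov, S. Chezhegov, A. Gasnikov, M. Preobrazhenskaia, I. Preobrazhensky, and E. Gorbunov. Weak-$L^\alpha$ noise, strong guarantees: Gradient clipping under affine heavy tails. arXiv:2610.28107, 2026.
\bibitem{ny} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{peng} L. Peng. Estimating the mean of a heavy tailed distribution. \emph{Statist. Probab. Lett.}, 52, 2001.
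\bibitem{puchkin} N. Puchkin, E. Gorbunov, N. Kutuzov, and A. Gasnikov. Breaking the heavy-tailed noise barrier in stochastic optimization problems. In \emph{AISTATS}, 2024.
\bibitem{sadiev} A. Sadiev et al. High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance. In \emph{ICML}, 2023.
\bibitem{scieur} D. Scieur, A. d'Aspremont, and F. Bach. Regularized nonlinear acceleration. In \emph{NeurIPS}, 2016.
\bibitem{zhang} J. Zhang et al. Why are adaptive methods good for attention models? In \emph{NeurIPS}, 2020.
\bibitem{zol} V. M. Zolotarev. \emph{One-dimensional Stable Distributions}. American Mathematical Society, 1986.
\end{thebibliography}

\end{document}
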